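\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{AR(1) sequence with independent random coefficients: Minimax rates for the characteristic functions under logarithmic moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ steps of $X_j=\rho_jX_{j-1}+\epsilon_j$ are observed, where $\{\rho_j\}$ and $\{\epsilon_j\}$ are independent i.i.d. sequences with unknown laws. We ask how fast their characteristic functions can be estimated at a fixed $t\ne0$. We assume a uniform version of $-\infty\le\E\log|\rho_1|<0$ and $\E\log^+|\epsilon_1|<\infty$, and that the law of $\epsilon_1$ dominates a multiple of Lebesgue measure on $[-1,1]$. For $\rho_1$ we also assume that $\E e^{\ii t\epsilon_1}$ is bounded away from zero. It is shown that the minimax rate in probability is exactly $\sqrt{\log n/n}$, and that every estimator fails to be $\sqrt n$-consistent at some fixed law of the class. If $\E\log|\rho_1|$ is also bounded below, the rate is $n^{-1/2}$. Neither rate is attainable when the regressors $X_{j-1}$ are replaced by independent normal variables.
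\end{abstract}

\section{Introduction}
Let $X_0$ be a fixed real number and let
\begin{equation}\label{model}
X_n=\rho_nX_{n-1}+\epsilon_n,\qquad n=1,2,\ldots,
\end{equation}
where $\{\rho_n\}$ and $\{\epsilon_n\}$ are independent i.i.d. sequences. Write $\rho,\epsilon$ for generic terms and $\psi_\rho,\psi_\epsilon$ for their characteristic functions. If
\begin{equation}\label{stable}
-\infty\le \E\log|\rho|<0\quad\text{and}\quad\E\log^+|\epsilon|<\infty,
\end{equation}
then $X_n$ has a limit $X_\infty$ in distribution (see \cite{B}). Parameters such as the mean and variance of $\rho$ are estimated in \cite{NQ,AHS}.

Athreya, Saha and Srivastava \cite{ASS} estimated $\psi_\rho$ and $\psi_\epsilon$ with no moment assumption beyond \eqref{stable}. They assume that $\Pb(\rho=0)=0$, that a minorization condition holds, that the law of $X_\infty$ is regular and, for $\psi_\rho$, that $\psi_\epsilon$ has no zeros. Their estimators converge when first $n\to\infty$ and then a bandwidth tends to zero. No rate is given, and we know of no later rate or lower bound under logarithmic moments. The closest results concern other settings. Drees, Segers and Warcho\l\ \cite{DSW} use the transitions out of large states of a regularly varying chain. For regression with i.i.d. regressors, coefficient laws are estimated in \cite{BH,BFH}, and Holzmann and Meister \cite{HM} find how the optimal rate for a smooth joint density depends on the tails of the regressor.

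Here we determine how far the consistency result of \cite{ASS} can be improved. Fix $t\neq0$.

\medskip\noindent\textbf{Definition 1.} For $0<\alpha\le1/2$ and $M\ge2$, let $\cP(\alpha,M)$ be the class of laws of independent $\rho,\epsilon$ such that
\begin{gather}
\E\log\Big(|\rho|+\frac{1+|\epsilon|}{M}\Big)\le-\alpha,\label{A1}\\
\Pb(\epsilon\in E)\ge\alpha\,\mathrm{Leb}(E)\quad\text{for all Borel }E\subset[-1,1].\label{A2}
\end{gather}
Let $\cP^*(\alpha,M)$ be the subclass in which $\E\log|\rho|\ge-M$.
\medskip

By monotone convergence, \eqref{stable} holds if and only if \eqref{A1} holds for some $\alpha$ and $M$. Condition \eqref{A2} is a concrete, stronger form of the minorization in \cite{ASS}, and both examples of that paper satisfy it. When estimating $\psi_\rho(t)$ we also require
\begin{equation}\label{A3}
|\psi_\epsilon(t)|\ge\alpha .
\end{equation}
We prove that, for small $\alpha$ and large $M$, the minimax rate in probability is
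\[
\sqrt{\log n/n}\ \text{ on }\cP(\alpha,M)\qquad\text{and}\qquad n^{-1/2}\ \text{ on }\cP^*(\alpha,M).
\]

The difficulty is to decide whether a huge jump of the sequence came from $\rho$ or from $\epsilon$. The measure $dx/|x|$ is invariant under dilations, so jumps with nearly this intensity can be moved from $\epsilon$ to $\rho$ with little effect on the transitions out of moderate states. The move does show in the transitions out of huge states, and the jumps themselves produce such states. When $\rho$ can vanish, the sequence leaves them quickly, and each of about $\log n$ ranges of jump sizes can add $1/n$ to the variance. When $\E\log|\rho|$ is bounded below, it stays long enough for these contributions to be summable.

Several devices below are borrowed. The lower bound uses Le Cam's two-point method (see \cite{T}). Ratios of empirical characteristic functions are standard in deconvolution with an estimated error law \cite{N}, and telescoping products of dilated characteristic functions appear in \cite{Be}.

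Section 2 contains the lower bound. In Section 3 the sequence is cut into cycles. In Section 4 the cycles are used to construct estimators which attain the two rates, and a covariance computation is left to the appendix. The positive constants $c,C$ may change from line to line. They depend only on $\alpha,M,t,X_0$ and, in Section 2, on an exponent $p$.

\section{Lower bound for estimators of $\psi_\rho$ and $\psi_\epsilon$}
We first show that the parametric rate is out of reach.

\begin{theorem}\label{lower}
Let $\psi$ be either $\psi_\rho$ or $\psi_\epsilon$. There exist $\alpha,M,c$, depending only on $t$ and $X_0$, such that the following hold for every sequence of estimators $T_n=T_n(X_0,\ldots,X_n)$.
\begin{enumerate}
\item[(a)] For every large $n$ there is a law in $\cP(\alpha,M)$ under which
\begin{equation}\label{lb}
\Pb\big(|T_n-\psi(t)|>c\sqrt{\log n/n}\big)>1/4 .
\end{equation}
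\item[(b)] There is one law in $\cP(\alpha,M)$ under which \eqref{lb} holds for infinitely many $n$.
\item[(c)] Let $a_n=o(\sqrt{\log n/n})$. There is one law in $\cP(\alpha,M)$ under which $\Pb(|T_n-\psi(t)|>a_n)>1/4$ for infinitely many $n$, and for which $\rho$ has a density, $\psi_\epsilon$ has no zeros and $X_\infty$ has a positive continuous density.
\end{enumerate}
All these laws satisfy \eqref{A3}.
\end{theorem}

The law in (c) meets the hypotheses of Theorem 3, Remark 3 and Corollary 1 of \cite{ASS}. All three parts come from one family.

\medskip\noindent\textbf{Example 1:} For an integrable $\mu\ge0$ on $\mathbb R$, let $J(\mu)=\sum_i\pm e^{u_i}$, where $\{u_i\}$ is a Poisson process with intensity $\mu$ and the signs are independent and fair. Then, for $x\ne0$,
\begin{equation}\label{cp}
\E e^{\ii tJ(\mu)}=\exp\Big(-\int(1-\cos te^u)\mu(u)\,du\Big),\qquad xJ(\mu)\stackrel d=J\big(\mu(\cdot-\log|x|)\big).
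\end{equation}
Fix $1<p<2$ (for the theorem, $p=3/2$ will do) and put $\lambda(u)=u^{-1-p}\I(u\ge1)$. Let $\Theta$ be the open unit ball of $L^\infty[1,\infty)$. For $\theta\in\Theta$, let $\Pb_\theta$ be the law under which
\[
\rho=S+J((2+\theta)\lambda),\qquad \epsilon=N+J((2-\theta)\lambda).
\]
The four terms are independent, $N$ is standard normal, and $S$ has any fixed law with $|S|\le s_0\equiv\min(1/M,1/|t|)$.

We check that $\alpha$ and $M$ can be chosen independently of $\theta$ and $S$. Let $\bar J,\bar J'$ be independent copies of $\sum e^{u_i}$ for the intensity $3\lambda$. Then $\Pb(\bar J=0)\ge e^{-3}$. If $\log(1+\bar J)>v$, then some $u_i$ exceeds $v/2$ or there are more than $e^{v/2}-1$ points. Hence
\begin{equation}\label{tail}
\Pb(\log(1+\bar J)>v)\le Cv^{-p},\qquad v>0.
\end{equation}
By thinning, the left side of \eqref{A1} is at most $\E\log(\bar J+(2+|N|+\bar J')/M)$, which tends to $-\infty$ as $M\to\infty$. Since $\epsilon=N$ on an event of probability at least $e^{-3}$ that is independent of $N$, \eqref{A2} holds for small $\alpha$. Finally \eqref{cp} gives
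\begin{equation}\label{nonzero}
\psi_\epsilon(t)\ge e^{-6-t^2/2},\qquad|\psi_\rho(t)|\ge e^{-6}/2,
\end{equation}
and so \eqref{A3} holds for small $\alpha$.
\medskip

Two lemmas are needed for Theorem \ref{lower}. Put $l(x)=\max(1,|\log|x||)$, with $l(0)=\infty$.

\begin{lemma}\label{KL}
Let $\omega\ge0$ vanish on $(-\infty,1)$, and be nonincreasing and absolutely continuous on $[1,\infty)$ with $|\omega'(u)|\le3\omega(u)/u$. Suppose that $\theta$ and $\theta'=\theta+\omega/\lambda$ lie in $\Theta$. Then the Kullback--Leibler divergence of the law of $\rho x+\epsilon$ under $\Pb_\theta$ from its law under $\Pb_{\theta'}$ is at most
\[
C\int_1^\infty\min\Big(1,\frac{l(x)^2}{u^2}\Big)\,\omega(u)^2u^{1+p}\,du .
\]
\end{lemma}
\begin{proof}
Let $x\neq0$ and $a=\log|x|$. Under $\Pb_\theta$, $\rho x+\epsilon$ is distributed as $xS+N+J(\mu_\theta)$, where
\[
\mu_\theta(u)=((2+\theta)\lambda)(u-a)+((2-\theta)\lambda)(u).
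\]
The divergence is therefore at most that of the two Poisson processes, which is
\[
\int\Big(\mu_\theta\log\frac{\mu_\theta}{\mu_{\theta'}}-\mu_\theta+\mu_{\theta'}\Big)
\le\int\frac{(\mu_{\theta'}-\mu_\theta)^2}{\mu_{\theta'}}
\le\int\frac{(\omega(u+|a|)-\omega(u))^2}{\lambda(u+|a|)+\lambda(u)}\,du ,
\]
with $0/0=0$. The range $u\le l(x)$ contributes at most $2\int_1^{2l(x)}\omega^2/\lambda$. For $u>l(x)$ the numerator is at most $(3l(x)\omega(u)/u)^2$. This gives the bound. For $x=0$ only the jumps of $\epsilon$ appear, and the divergence is at most $\int\omega^2/\lambda$.
\end{proof}

\begin{lemma}\label{design}
Suppose that $\gamma_n\equiv\Pb(|S|\le e^{-n^2})>0$. Then for $\theta\in\Theta$, $1\le j\le n$ and $u\ge1$,
\[
\E_\theta\min(1,l(X_j)^2/u^2)\le C(\gamma_n^{-5}u^{-p}+n^{-1}).
\]
\end{lemma}
\begin{proof}
Let $V_i=\log(1+|X_i|)$ and $\xi_i=\log(2+|\rho_i|+|\epsilon_i|)$. Then $V_i\le V_{i-1}+\xi_i$, and $\Pb_\theta(\xi_i>v)\le Cv^{-p}$ by \eqref{tail}. By Markov's inequality, the event $E=\{\max_{i\le n}V_i\le n^2\}$ has probability at least $1-C/n$.

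Call $i$ a reset if $|\rho_i|\le e^{-n^2}$. This has probability at least $e^{-3}\gamma_n$. On $E$ we have $V_i\le\xi_i$ at each reset, so that
\[
V_j\le V_0+\sum_{i=0}^{j-1}\xi_{j-i}\,\I(\text{no reset among }j-i+1,\ldots,j).
\]
The two factors in each term are independent. If the sum exceeds $v$, then for some $i$ the $i$th term exceeds $v/(2(i+1)^2)$. Thus
\[
\Pb_\theta(E,\ V_j>V_0+v)\le Cv^{-p}\sum_{i\ge0}(1-e^{-3}\gamma_n)^i(i+1)^{4}\le C\gamma_n^{-5}v^{-p}.
\]
The normal term gives $\Pb_\theta(|X_j|<e^{-v})\le e^{-v}$. Hence $\Pb_\theta(l(X_j)>v)\le C(\gamma_n^{-5}v^{-p}+n^{-1})$ for $v>0$. Multiply by $2v/u^2$ and integrate over $0<v<u$, using $p<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $\gamma_n>0$ for all $n$. For a small constant $c_1$ put
\[
U=n^{1/4},\qquad\delta=\frac{c_1\gamma_n^3}{\sqrt{n\log n}},\qquad\omega(u)=\delta\min(u^{-1},U^pu^{-1-p})\,\I(u\ge1).
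\]
Fix $\theta\in\Theta$ and let $\theta_n=\theta+\omega/\lambda$. Since $\omega/\lambda\le\delta U^p\to0$, we have $\theta_n\to\theta$, and $\theta_n\in\Theta$ for large $n$. By the chain rule and Lemmas \ref{KL} and \ref{design}, the divergence between the two laws of $(X_1,\ldots,X_n)$ is at most
\[
Cn\gamma_n^{-5}\int_1^\infty u\,\omega^2\,du+C\int_1^\infty u^{1+p}\omega^2\,du
\le Cn\gamma_n^{-5}\delta^2\log n+C\delta^2U^p\le Cc_1^2 .
\]
The second integral accounts for the first transition and for the terms $n^{-1}$. By Pinsker's inequality we can fix $c_1$ so that the total variation distance is at most $1/4$.

By \eqref{cp}, passing from $\theta$ to $\theta_n$ multiplies $\psi_\rho(t)$ by $e^{-\Delta}$ and $\psi_\epsilon(t)$ by $e^{\Delta}$, where
\[
\Delta=\int(1-\cos te^u)\,\omega(u)\,du=\delta\big(\tfrac14\log n+O(1)\big).
\]
Here $|\int\omega(u)\cos te^u\,du|\le2\omega(1)/|t|$ by the second mean value theorem. Write $\psi^\theta$ for $\psi$ under $\Pb_\theta$. In view of \eqref{nonzero}, $|\psi^{\theta_n}(t)-\psi^\theta(t)|>2b_n$ for large $n$, where $b_n=c\gamma_n^3\sqrt{\log n/n}$ and $c$ does not depend on $\theta$ or $S$. So the functions $\Pi_n(\theta)=\Pb_\theta(|T_n-\psi^\theta(t)|>b_n)$ satisfy
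\begin{equation}\label{two}
\Pi_n(\theta)+\Pi_n(\theta_n)\ge3/4\quad\text{for all large }n.
\end{equation}
Taking $S=0$, so that $\gamma_n=1$, proves (a).

The law of $(X_1,\ldots,X_n)$ is continuous in $\theta$ in total variation, and $\psi^\theta(t)$ is continuous in $\theta$. Hence $\Pi_n$ is lower semicontinuous, and the sets $\{\theta:\Pi_n(\theta)\le1/4\text{ for all }n\ge n_0\}$ are closed in $\Theta$. They have empty interior by \eqref{two}. By Baire's theorem some $\theta$ lies in none of them. With $S=0$ this proves (b).

For (c), give $S$ a density for which $\gamma_n\to0$ so slowly that $b_n\ge a_n$ eventually. Then $\rho$ has a density and $\psi_\epsilon>0$ everywhere. Also $X_\infty$ is distributed as the sum of $N$ and an independent variable, so its density is positive and continuous.
\end{proof}

\noindent\textbf{Remark 1.} Since $p$ may be close to $2$, a bound on the moments of $\log^+|\rho|$ and $\log^+|\epsilon|$ of any fixed order less than two does not remove the logarithm.

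\medskip\noindent\textbf{Remark 2.} Suppose that we observe instead $n$ pairs $(x_j,\rho_jx_j+\epsilon_j)$, with i.i.d. standard normal $x_j$ independent of the coefficients. Take $S$ uniform on $[-s_0,s_0]$. Then $\rho$ has a bounded density, so Example 1 lies in a class $\cP^*$. Take $\theta=0$, $U=n^{1/(p+2)}$ and $\omega(u)=c_1\max(u,U)^{-1-p}\I(u\ge1)$. As $\E\, l(x_1)^2<\infty$, Lemma \ref{KL} bounds the divergence by $Cc_1^2nU^{-2-p}=Cc_1^2$, while $\Delta$ is of order $U^{-p}$. So the minimax rate is no better than $n^{-p/(p+2)}$, and this exponent tends to $1/3$ as $p\downarrow1$. The rates of Section 4 are thus due to the feedback in \eqref{model}.

\section{Cycles of $X_n$}
From now on the law belongs to $\cP(\alpha,M)$. Put $Z=|\rho|+|\epsilon|$. The logarithm in \eqref{A1} is at least $\log(1+Z)-\log M$, and it is positive when $|\rho|>1$. Hence
\begin{equation}\label{basic}
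\E\log(1+Z)\le\log M,\qquad\Pb(|\rho|\le1)\ge\alpha/\log M .
\end{equation}
We use two tuning constants. The first, $h\in(0,1/32]$, is fixed in Lemma \ref{means}. The second is $\eta=0$ when we work on $\cP(\alpha,M)$. When we work on $\cP^*(\alpha,M)$, it is a small $\eta=\eta(M)\in(0,1)$, fixed in Lemma \ref{cycles}. Let $H=[h,2h]$.

\medskip\noindent\textbf{Definition 2.} Let $z_0,z_1,\ldots$ be a path of \eqref{model} with $z_0\in H$. Its \textbf{height} is $L=\max(1,\log|z_1|)$. Put $R=1+\lfloor\eta L\rfloor$, and let $j_1<\cdots<j_R$ be the first $R$ indices with $|z_j|\ge1/2$. The \textbf{cycle} is the path up to its first visit to $H$ after $j_R$. Its \textbf{low transition} is $(z_0,z_1)$, and its \textbf{high transitions} are $(z_{j_r},z_{j_r+1})$, $1\le r\le R$.
\medskip

From its first visit to $H$, the sequence $\{X_n\}$ splits into cycles $\zeta_1,\zeta_2,\ldots$, each starting where the previous one ends. They can be read off the data, and they form a Markov chain. Call its kernel $Q$.

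\begin{lemma}\label{cycles}
\begin{enumerate}
\item[(a)] The first $m$ cycles are completed in mean time at most $Cm$.
\item[(b)] $Q$ has a stationary law $\pi$, and $\sup_\zeta\|Q^r(\zeta,\cdot)-\pi\|_{TV}\le C\kappa^r$ with $\kappa=\kappa(\alpha,M)<1$. Under $\pi$, the cycle is that of a path of \eqref{model} with a random start in $H$.
\item[(c)] Let $F(u)=\pi(L>u)$. Then $\Pb(hZ>4e^u)\le CF(u)$ for $u\ge0$, with $C$ independent of $h$.
\item[(d)] $\Pb(|z_{j_r}|\ge e^{L/2}/4\mid z_0,z_1)\ge15/16$ for $1\le r\le R$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{A2} and \eqref{basic}, one step from any $x$ leads to a state of modulus at most $\max(|x|-1/2,1/2)$ with probability at least $c$. For the same reason,
\begin{equation}\label{minor}
\Pb(\rho x+\epsilon\in E)\ge c\,\mathrm{Leb}(E)\quad\text{for }|x|\le1/2,\ E\subset[-1+|x|,1-|x|].
\end{equation}

(a) It follows that $H$ is reached from $[-M,M]$ within a fixed number of steps with probability at least $ch$. So the mean number of visits to $[-M,M]$ before entering $H$ is at most $C$. For $V(x)=\log(1+|x|)$, condition \eqref{A1} gives
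\[
\E V(\rho x+\epsilon)\le\log\max(|x|,M)-\alpha\le V(x)-\alpha+\I(|x|<M)\log M .
\]
By optional stopping, the mean time to enter $H$ from $x$ is at most $C(1+V(x))$. Each step ends in $\{|x|\ge1/2\}$ with probability at least $\alpha$, and $\E(L\mid z_0)\le C$ by \eqref{basic}. Hence $\E(j_R\mid z_0)\le C$, and the last display gives $\E(V(z_{j_R})\mid z_0)\le C$. So every cycle has mean length at most $C$.

(b) The conditional law of the end point of a cycle, given $(z_0,z_1)$, depends only on $z_1$. By \eqref{minor}, the chain of starting points therefore satisfies Doeblin's condition.

(c) For $u<1$ we have $F(u)=1$. Let $u\ge1$ and $z_0\in H$. Each of the events $\{|\epsilon|>2e^u,|\rho|\le1\}$ and $\{h|\rho|>2e^u,|\epsilon|\le1\}$ implies $|\rho z_0+\epsilon|>e^u$. By independence, $\Pb(|\epsilon|>2e^u)+\Pb(h|\rho|>2e^u)\le CF(u)$.

(d) Always $|z_{j_1}|\ge\max(1/2,|z_1|)\ge e^{L/2}/4$. So let $R\ge2$. Then the law is in $\cP^*(\alpha,M)$, we have $\E\log^-|\rho|\le M+\log M$, and $|z_1|=e^L$. Index the coefficients along the cycle. By Markov's inequality, with conditional probability at least $1-C(M)\eta$,
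\[
\sum_{j=2}^R\big(\log2+\log^-|\rho_j|+\log^+|\epsilon_j|\big)\le L/2 .
\]
On this event the numbers $b_j=e^L\prod_{i=2}^j(\min(1,|\rho_i|)/2)$, $j\le R$, are at least $e^{L/2}$, and $|\epsilon_j|\le e^{L/2}$ for $2\le j\le R$. By induction $|z_j|\ge2b_j-e^{L/2}\ge b_j$. Hence $j_r=r$ and $|z_r|\ge e^{L/2}$ for all $r\le R$. Choose $\eta$ with $C(M)\eta\le1/16$.
\end{proof}

Part (c) expresses the feedback: the heights have a tail at least as heavy as that of $\log Z$, up to constants.

\section{Estimation of $\psi_\rho$ and $\psi_\epsilon$ at the optimal rates}
We build from the cycles two variables $A$ and $B$ such that $B$ is small and $A$ has nearly the law of $B+\epsilon$.

Let $K\ge1$ and $W=1+\sum_{k=1}^K(1+2^k)$. Divide a list of $W$ cycles, in order, into levels $0,\ldots,K$. Level $0$ is one cycle, with first high transition $(x_0,x_0^+)$. Level $k\ge1$ consists of one cycle, with low transition $(y_k,y_k^+)$, followed by a group of $2^k$ cycles. The \emph{leader} of the group is its first cycle with the largest $|z_1|$. Let $L_k$ and $R_k$ be the values of $L$ and $R$ for the leader. Choose $r_k$ uniformly from $\{1,\ldots,R_k\}$, and let $(x_k,x_k^+)$ be the leader's $r_k$th high transition. Put
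\[
w_0=1,\qquad w_k=w_{k-1}\frac{y_k}{x_k},\qquad A=\sum_{k=1}^Kw_{k-1}y_k^+,\qquad B=\sum_{k=1}^Kw_kx_k^+ .
\]
Let $\langle\cdot\rangle$ denote the average over $r_1,\ldots,r_K$, and let $I_0=\I(1-3h\le x_0\le1)$. Define four functions of the $W$ cycles:
\[
f_1=\langle e^{\ii tA}\rangle,\quad f_2=\langle e^{\ii tB}\rangle,\quad f_3=I_0\langle e^{\ii t(x_0^++B)/x_0}\rangle,\quad f_4=I_0\langle e^{\ii tA/x_0}\rangle .
\]
With $m=4^K$ and $g=2K^2$, form for each of them the moving average
\[
\bar f=\frac1m\sum_{j=1}^mf(\zeta_{j+g},\zeta_{j+2g},\ldots,\zeta_{j+Wg}).
\]
This uses $m+Wg\le C4^K$ cycles. Take for $K$ the largest value $\hat K$ for which these are complete by time $n$. Let $\hat\psi_\epsilon(t)$ and $\hat\psi_\rho(t)$ be the points of the closed unit disc nearest to
\[
\bar f_1/\bar f_2\qquad\text{and}\qquad\bar f_3/\bar f_4,
\]
respectively. If there is no such $K$, put $\hat K=0$. In that case, or if its denominator vanishes, the estimator is $0$. The construction uses the law only through $\alpha$ and $M$.

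\begin{theorem}\label{upper}
Let $n\ge3$ and $b\ge1$.
\begin{enumerate}
\item[(a)] With $\eta=0$, for every law in $\cP(\alpha,M)$,
\[
\Pb\big(|\hat\psi_\epsilon(t)-\psi_\epsilon(t)|>b\sqrt{\log n/n}\big)\le C/b .
\]
\item[(b)] With $\eta=\eta(M)$, for every law in $\cP^*(\alpha,M)$,
\[
\Pb\big(|\hat\psi_\epsilon(t)-\psi_\epsilon(t)|>b/\sqrt n\big)\le C/b .
\]
\end{enumerate}
If \eqref{A3} also holds, the same bounds hold for $|\hat\psi_\rho(t)-\psi_\rho(t)|$.
\end{theorem}

The proof rests on four lemmas. In the first three, the $W$ cycles are i.i.d. with law $\pi$, so that the levels are independent.

Put $\chi(w)=\E\min(1,|w|Z)$. By \eqref{basic}, $\chi(w)\to0$ as $w\to0$, uniformly over the class. Let $G_k=\I(|x_k|\ge e^{L_k/2}/4)$ and
\[
v_j=\frac12\sum_{i=1}^jG_iL_i .
\]
Let $v_j^{(k)}$ be the same sum with the term $i=k$ omitted, so that $v_j^{(0)}=v_j$. Since $|y_k/x_k|\le8he^{-G_kL_k/2}$, we have $|w_j|\le(8h)^j\exp(-v_j^{(k)})$. Split the expectation defining $\chi$ according to whether $hZ>4\exp(v_j^{(k)})$. Lemma \ref{cycles}(c) and $8h\le1/4$ then give
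\begin{equation}\label{chi}
\chi(w_j)\le C\big(4^{-j}+F(v_j^{(k)})\big),\qquad0\le j,k\le K,
\end{equation}
with $C$ independent of $h$.

\begin{lemma}\label{weights}
Let $L_k'$ be the second largest height in the group of level $k$, and let $e_k=\E(1/L_k')$. With an absolute constant $C$,
\[
\text{\rm(a)}\quad\E F(v_j^{(k)})^2\le C4^{-j},\qquad\qquad
\text{\rm(b)}\quad\sum_{k=0}^{K-1}\big(2^k\,e_{k+1}\,\E F(v_k)\big)^{1/2}\le C .
\]
\end{lemma}
\begin{proof}
For $i\ge0$ let $\ell_i=\inf\{u\ge1:F(u)\le2^{-i}\}$. Then $F(\ell_i)\le2^{-i}\le\pi(L\ge\ell_i)$. Say that level $j$ \emph{reaches} $i$ if $G_j=1$ and $L_j\ge\ell_i$. For $j\ge i+2$, Lemma \ref{cycles}(d) shows that this fails with probability at most $e^{-4}+1/16<1/8$. So among $d$ such levels, fewer than four reach $i$ with probability at most $C5^{-d}$. Four levels that reach $i$ contribute at least $2\ell_i$ to $v_j$.

(a) It follows that $\Pb(F(v_j^{(k)})>2^{-i})\le C5^{i-j}$ for $i\le j$. Hence
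\[
\E F(v_j^{(k)})^2\le4^{-j}+C\sum_{i=1}^j4^{1-i}5^{i-j}\le C4^{-j}.
\]

(b) Split $\{0,1,\ldots\}$ into the maximal intervals $\mathcal I_0<\mathcal I_1<\cdots$ on which $\lfloor\log_2\ell_i\rfloor$ is constant. There may be a last, infinite one. Note that $\ell_i\ge2^a$ on $\mathcal I_a$.

Let $k\in\mathcal I_a$, and let $d$ be the largest integer with $k\pm d\in\mathcal I_a$. Then $\ell_{k+d}\le2\ell_{k-d}$. If four of the levels $k-d+2,\ldots,k$ reach $k-d$, then $F(v_k)\le2^{-k-d}$. These levels are independent of $v_{k-d}$, so by (a)
\[
\E F(v_k)\le2^{-k-d}+C5^{-d}\,\E F(v_{k-d})\le C2^{-k-d}.
\]
Next, $i=k-\lfloor a/2\rfloor$ lies in an interval with index at least $a/2$, so $\ell_i\ge2^{a/2}$. If $L'_{k+1}<\ell_i$, then one of the two halves of the group has all its heights below $\ell_i$. Therefore
\[
e_{k+1}\le2^{-a/2}+2\exp(-2^{\lfloor a/2\rfloor})\le C2^{-a/2}.
\]
Each pair $(a,d)$ arises from at most two values of $k$. So the sum in (b) is at most $C\sum_{a,d\ge0}2^{-a/4-d/2}$.
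\end{proof}

In particular $\E\chi(w_j)\le C2^{-j}$, with $C$ independent of $h$. This controls the bias.

\begin{lemma}\label{means}
For a suitable $h=h(\alpha,M,t)$,
\[
|\E f_1-\psi_\epsilon(t)\E f_2|+|\E f_3-\psi_\rho(t)\E f_4|\le C2^{-K}\quad\text{and}\quad|\E f_2|\ge1/2 .
\]
Under \eqref{A3}, also $|\E f_4|\ge c-C2^{-K}$.
\end{lemma}
\begin{proof}
The leaders and the numbers $R_k$ are determined by the values $z_1$, and $j_r\ge1$ is a stopping time of its cycle. So, given all the $y_k$ and $x_k$, we may write $y_k^+=\rho_k'y_k+\epsilon_k'$ and $x_k^+=\rho_k''x_k+\epsilon_k''$ with independent copies of $\rho$ and $\epsilon$. Then
\[
A=\sum_{k=1}^K(w_{k-1}y_k\rho_k'+w_{k-1}\epsilon_k'),\qquad B=\sum_{k=1}^K(w_{k-1}y_k\rho_k''+w_k\epsilon_k'').
\]
For a further independent copy $\epsilon$, comparing the weights gives
\[
A+w_K\epsilon\stackrel d=B+\epsilon .
\]
Hence, for $|s|\le2|t|$,
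\begin{equation}\label{AB}
|\E e^{\ii sA}-\psi_\epsilon(s)\E e^{\ii sB}|\le C\,\E\chi(w_K)\le C2^{-K}.
\end{equation}
Take $s=t$ for $f_1$ and $f_2$. For $f_3$ and $f_4$, condition on $x_0$, take $s=t/x_0$, and use $\E(e^{\ii sx_0^+}\mid x_0)=\psi_\rho(t)\psi_\epsilon(s)$. This proves the first bound.

The $k$th term of $B$ has modulus at most $4h|w_{k-1}|(|\rho_k''|+|\epsilon_k''|)$, and $|w_{k-1}|\le1$. So
\[
|\E e^{\ii sB}-1|\le C\sum_{k\ge1}\min(\chi(4h),2^{-k}),
\]
with $C$ independent of $h$. Also $|\psi_\epsilon(t/x_0)-\psi_\epsilon(t)|\le C\chi(4h)$ when $I_0=1$. Both bounds tend to zero with $h$, uniformly over the class and over $K$. Fix $h$ so small that $|\E f_2|\ge1/2$, and that $\psi_\epsilon(s)\E e^{\ii sB}$ is within $\alpha/2$ of $\psi_\epsilon(t)$ for $s=t/x_0$ and $I_0=1$. By \eqref{minor}, $\Pb(I_0=1)\ge ch$. The last claim now follows from \eqref{AB}.
\end{proof}

We turn to the variance. Let $f$ be one of $f_1,\ldots,f_4$, and let
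\[
d_q(\zeta_1,\ldots,\zeta_q)=\E(f\mid\zeta_1,\ldots,\zeta_q)-\E(f\mid\zeta_1,\ldots,\zeta_{q-1}),\qquad1\le q\le W .
\]
Clearly $|d_q|\le2$.

\begin{lemma}\label{infl}
The sum of $\|d_q\|_1$ over the positions $q$ of level $k$ is at most $C2^{-k}$. If $\eta>0$, then also $\sum_{q=1}^W\|d_q\|_2\le C$.
\end{lemma}
\begin{proof}
Write $f=\beta\langle\exp(\ii\tau\sum_jD_j)\rangle$. Here $|\beta|\le1$ and $|\tau|\le2|t|$ depend only on level $0$, and the $D_j$ are the terms of $A$ or of $B$. In both cases $|D_j|\le|w_{j-1}|Z_j$, with $Z_j$ a copy of $Z$ independent of the earlier levels.

Level $0$ needs no argument. Fix $k\ge1$. Deleting the terms $j\ge k$ changes $f$ by at most $C\sum_{j\ge k}\E\chi(w_{j-1})\le C2^{-k}$ in $L^1$, and the result does not depend on level $k$. So the first position of level $k$ has $\|d_q\|_1\le C2^{-k}$ and $\|d_q\|_2\le C2^{-k/2}$.

It remains to treat the group. Let $\tilde f$ be the conditional expectation of $f$ given the levels up to $k$. The variable $w_k^{-1}\sum_{j>k}D_j$ depends only on the later levels; let $\Phi$ be its characteristic function. In the case of $B$, put
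\[
\Psi=\beta\exp\Big(\ii\tau\sum_{j<k}D_j\Big),\qquad\Xi_r=e^{\ii\tau D_k}\Phi(\tau w_k)-1\quad\text{evaluated at }r_k=r.
\]
In the case of $A$, move the factor $e^{\ii\tau D_k}$ from $\Xi_r$ into $\Psi$. In both cases $\Psi$ does not depend on the group, and
\[
\tilde f-\langle\Psi\rangle=\Big\langle\Psi\,\frac1{R_k}\sum_{r=1}^{R_k}\Xi_r\Big\rangle .
\]

Let $\Gamma$ be the conditional expectation of $\sum_{j=k-1}^K(4^{-j}+F(v_j^{(k)}))$ given the levels below $k$ and $r_1,\ldots,r_{k-1}$. Lemma \ref{weights}(a) gives $\|\Gamma\|_2\le C2^{-k}$. By \eqref{chi}, whatever the cycles of level $k$ are,
\[
\chi(w_{k-1})+|\Phi(\tau w_k)-1|\le C\Gamma .
\]
Let $\mathcal Z$ be the list of the values $z_1$ in the group. Condition on $\mathcal Z$, on all cycles before the group, on $r_1,\ldots,r_{k-1}$, and on the leader's path up to time $j_r$. This fixes the value of $w_k$ at $r_k=r$. The conditional mean of $|\Xi_r|$ is then at most $C\Gamma$, and the conditional variance of $\Xi_r$ is at most $C\chi(w_{k-1})$. After conditional centering, the $\Xi_r$ are martingale differences in $r$. Since $\Gamma$ and $w_{k-1}$ are independent of $\mathcal Z$, Jensen's inequality gives
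\begin{equation}\label{cond}
\begin{split}
\E\big(|\tilde f-\langle\Psi\rangle|\bigm|\mathcal Z\big)&\le C2^{-k},\\
\E\big(|\tilde f-\langle\Psi\rangle|^2\bigm|\mathcal Z\big)&\le C\big(4^{-k}+\E\chi(w_{k-1})/R_k\big).
\end{split}
\end{equation}

For $q$ in the group, let $\tilde f^{(q)}$ be $\tilde f$ with $\zeta_q$ replaced by an independent copy. Then $d_q=\E(\tilde f-\tilde f^{(q)}\mid\zeta_1,\ldots,\zeta_q)$. Moreover $\tilde f^{(q)}=\tilde f$ unless $q$ is the leader before or after the replacement. Let $E_q$ be the event that it is the leader before. By symmetry,
\[
\E|d_q|^s\le2\,\E\big(|\tilde f-\tilde f^{(q)}|^s\,\I(E_q)\big),\qquad s=1,2.
\]
Condition on $\mathcal Z$ and on the new value of $z_1$, and apply \eqref{cond} to both $\tilde f$ and $\tilde f^{(q)}$. On $E_q$, the old and new leaders both have height at least $L_k'$, and hence at least $\eta L_k'$ high transitions. The events $E_q$ are disjoint. Summing over the group gives $\sum_q\|d_q\|_1\le C2^{-k}$ and, if $\eta>0$,
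\[
\sum_q\|d_q\|_2^2\le C\big(4^{-k}+e_k\,\E F(v_{k-1})\big).
\]
By the Cauchy--Schwarz inequality, the group contributes at most $C2^{-k/2}+C(2^ke_k\E F(v_{k-1}))^{1/2}$ to $\sum_q\|d_q\|_2$. Now use Lemma \ref{weights}(b).
\end{proof}

The next lemma carries these bounds over to the dependent cycles of $\{X_n\}$. Its proof is in the appendix.

\begin{lemma}\label{moving}
For each fixed $K$ and $f\in\{f_1,\ldots,f_4\}$, we have $\E|\bar f-\int f\,d\pi^{\otimes W}|^2\le CK4^{-K}$. If $\eta>0$, the bound is $C4^{-K}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\sigma_n^2=\log n$ in (a) and $\sigma_n^2=1$ in (b), and put $a=b\sigma_n/\sqrt n$. The error never exceeds $2$, so we may assume that $a\le2$. Enlarging $C$, we may then assume that $n$ is large. Let $K_0$ be the least integer with $4^{K_0}\ge n/b$. It is large, because $n/b\ge\sqrt n/2$. By Lemma \ref{cycles}(a) and Markov's inequality,
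\[
\Pb(\hat K<K_0)\le C4^{K_0}/n\le C/b .
\]
Always $4^{\hat K}\le n$. For fixed $K\ge K_0$ with $4^K\le n$, Lemmas \ref{means} and \ref{moving} give
\[
\E|\bar f_1-\psi_\epsilon(t)\bar f_2|^2+\Pb(|\bar f_2|<1/4)\le C\sigma_n^24^{-K}.
\]
So $\bar f_1/\bar f_2$ is undefined, or is further than $a$ from $\psi_\epsilon(t)$, with probability at most $C\sigma_n^24^{-K}/a^2=Cn4^{-K}/b^2$. The sum of these bounds over $K\ge K_0$ is at most $C/b$. Projection on the unit disc does not increase the error. Under \eqref{A3} the same argument applies to $\bar f_3/\bar f_4$, with a smaller constant in place of $1/4$.
\end{proof}

Say that $\varrho_n$ is the minimax rate on a class if some estimator has error $O_P(\varrho_n)$ uniformly on the class, and no estimator has error $o_P(\varrho_n)$ uniformly on it, even along a subsequence.

\begin{corollary}
Let $\alpha$ be small enough and $M$ large enough, depending on $t$. The minimax rate for $\psi_\epsilon(t)$ is $\sqrt{\log n/n}$ on $\cP(\alpha,M)$ and $n^{-1/2}$ on $\cP^*(\alpha,M)$. The same holds for $\psi_\rho(t)$ on the subclasses defined by \eqref{A3}.
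\end{corollary}
\begin{proof}
The classes grow as $\alpha$ decreases and $M$ increases. By Theorems \ref{lower} and \ref{upper}, only the lower bound $n^{-1/2}$ remains. Take $\epsilon\sim N(\mu,1)$ and $\rho\sim N(\mu,1/16)$, with $\mu=0$ or $\mu=c/\sqrt n$. Both characteristic functions change at $t$ by an amount of order $n^{-1/2}$. For small $c$ the total variation distance is at most $1/4$, even if all the pairs $(\rho_j,\epsilon_j)$, $j\le n$, are observed.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{moving}]
Since $f-\int f\,d\pi^{\otimes W}=\sum_qd_q$, collecting terms by their last cycle gives
\[
m\Big(\bar f-\int f\,d\pi^{\otimes W}\Big)=\sum_{i=g+1}^{m+Wg}Y_i,\qquad
Y_i=\sum_{q:\,1\le i-qg\le m}d_q(\zeta_{i-(q-1)g},\ldots,\zeta_{i-g},\zeta_i).
\]
We have $|Y_i|\le2W$, and $Y_i$ integrates to zero against $\pi$ in the variable $\zeta_i$.

Let $\sigma^2$ be the largest value of $\E|Y_i|^2$ when the cycles are i.i.d. with law $\pi$. Let $Y_{i,k}$ be the part of $Y_i$ that comes from the positions of level $k$. Then $|Y_{i,k}|\le C2^k$, and Lemma \ref{infl} gives $\|Y_{i,k}\|_1\le C2^{-k}$ for i.i.d. cycles. Hence
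\[
\sigma^2\le C\sum_{0\le k\le k'\le K}2^k2^{-k'}\le CK .
\]
If $\eta>0$, the same lemma gives $\sigma\le\sum_q\|d_q\|_2\le C$.

We now return to the true cycles. If $r\ge g/2$, condition on the cycles up to $i+r-g/2$. Lemma \ref{cycles}(b) gives $|\E Y_i\overline{Y_{i+r}}|\le CW^2\kappa^{g/2}$.

If $0\le r<g/2$, then $Y_i\overline{Y_{i+r}}$ is a function of at most $W$ pairs $(\zeta_{i-sg},\zeta_{i-sg+r})$, $s\ge0$. Their indices exceed $g/2$, and so do the gaps between successive pairs. Their joint law is therefore within $CW\kappa^{g/2}$ in total variation of that of independent pairs with law $\pi(d\zeta)Q^r(\zeta,d\zeta')$. The operator $Q^r-\pi$ has norm at most $2$ on $L^1(\pi)$ and at most $C\kappa^r$ on $L^\infty(\pi)$. By the Riesz--Thorin theorem its norm on $L^2(\pi)$ is at most $C\kappa^{r/2}$. For independent pairs, apply this conditionally on the pairs with $s\ge1$, and then use the Cauchy--Schwarz inequality. For the true cycles this yields
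\[
|\E Y_i\overline{Y_{i+r}}|\le C\kappa^{r/2}\sigma^2+CW^3\kappa^{g/2}.
\]
There are at most $Cm$ indices $i$, so
\[
\E\Big|\sum_iY_i\Big|^2\le Cm\sigma^2+Cm^2W^3\kappa^{K^2}\le C(m\sigma^2+1),
\]
because $m=4^K$ and $W\le2^{K+2}$. Dividing by $m^2$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ASS} K. B. Athreya, K. Saha and R. Srivastava. AR(1) sequence with random coefficients: Regenerative properties and its application. arXiv:1709.03753, 2017.
\bibitem{AHS} A. Aue, L. Horv\'ath and J. Steinebach. Estimation in random coefficient autoregressive models. \emph{J. Time Ser. Anal.} 27:61--76, 2006.
\bibitem{Be} D. Belomestny. Rates of convergence for constrained deconvolution problem. arXiv preprint, 2003.
\bibitem{BFH} R. Beran, A. Feuerverger and P. Hall. On nonparametric estimation of intercept and slope distributions in random coefficient regression. \emph{Ann. Statist.} 24:2569--2592, 1996.
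\bibitem{BH} R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.} 20:1970--1984, 1992.
\bibitem{B} A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.} 18:211--220, 1986.
\bibitem{DSW} H. Drees, J. Segers and M. Warcho\l. Statistics for tail processes of Markov chains. \emph{Extremes} 18:369--402, 2015.
\bibitem{HM} H. Holzmann and A. Meister. Rate-optimal nonparametric estimation for random coefficient regression models. \emph{Bernoulli} 26:2790--2814, 2020.
\bibitem{N} M. H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Stat.} 7:307--330, 1997.
\bibitem{NQ} D. F. Nicholls and B. G. Quinn. \emph{Random Coefficient Autoregressive Models: An Introduction}. Springer, 1982.
\bibitem{T} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
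\end{thebibliography}

\end{document}
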